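# Minimax Rates in the Hausdorff Metric for Noisy Deconvolution of Irregular Multivariable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with sharp edges is to be recovered from $n$ blurred and noisy measurements, and the error is measured by the Hausdorff distance between graphs. We find the minimax rate for compactly supported, piecewise Lipschitz signals on $\mathbb R^d$. The kernel is known, bounded and compactly supported, and its Fourier transform has a regular, subexponential order of decay. The upper bounds allow zeros of this transform and hold for centered errors with an exponential moment. The lower bounds hold for normal errors and for a particular bounded error law.

For decay of polynomial order $\nu$ the rate is $(\log n/n)^{1/(2\nu+d+2)}$. This improves the bound $n^{-1/(4\nu+4d+2)}\sqrt{\log n}$ of Chandrawansa, Ruymgaart and van Rooij. For decay like $\exp(-|t|^a)$ in all directions, $0<a<1$, the rate is $(\log n)^{-1/a}$ if $d=1$, but $(\log n)^{-1/a}\log\log n$ if $d\ge2$. The extra factor is caused by the edges. One formula covers these cases and intermediate ones.

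**Key words:** Deconvolution, Gibbs Phenomenon, Hausdorff Metric, Minimax Rate, Piecewise Lipschitz Signals.

**AMS subject classifications:** 62G08, 62C20, 94A12.

## 1. Introduction

A good restoration of a blurred picture puts the edges in nearly the right places and does not overshoot beside them. The Hausdorff distance $d_{\mathcal H}$ between graphs measures both kinds of error. Chandrawansa, Ruymgaart and van Rooij [4] studied this loss when the data are $n$ independent copies of $(Y,Z)$, with

$$Y=(w*\theta)(Z)+E. \tag{1.1}$$

Here $\theta$ is a piecewise Lipschitz signal on $\mathbb R^d$, $w$ is a known kernel, both have compact support, and $E$ is the measurement error. They assume that $E$ is bounded, that the Fourier transform $\widetilde w$ has no zeros, and that

$$\liminf_{|t_1|,\dots,|t_d|\to\infty}\ |\widetilde w(t)|\prod_{k=1}^d|t_k|^{\nu_k}>0 \tag{1.2}$$

for some $\nu_k>0$. With $\nu:=\nu_1+\dots+\nu_d$, their Theorem 3 gives the almost sure bound $\mathcal O(n^{-1/(4\nu+4d+2)}\sqrt{\log n})$ for an estimator based on Cesàro means. They give no lower bound and no rate for infinitely smoothing kernels.

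We determine the optimal rate for both finitely and infinitely smoothing kernels. Suppose that $|\widetilde w(t)|$ decays like $1/m(|t|)$, in the sense of Equations (3.1) and (5.1). Suppose also that the local order of decay $s(u):=um'(u)/m(u)$ is nondecreasing and satisfies the sublinear growth condition in Equation (2.3). Define $\lambda_n$ by

$$\lambda_n^{d+2}\,m(\lambda_n)^2=\frac n{\log n}. \tag{1.3}$$

We construct estimators that converge at the rate

$$r_n:=\begin{cases}1/\lambda_n, & d=1,\\[2pt] \min\{s(\lambda_n),\log\lambda_n\}/\lambda_n, & d\ge2,\end{cases} \tag{1.4}$$

whenever the errors are centered and have an exponential moment. For normal errors, and for a certain bounded error law, no estimator has a faster worst-case rate. Under the assumptions of [4], our upper bound applies with $r_n\asymp(\log n/n)^{1/(2\nu+d+2)}$, so the exponent is more than doubled.

**Example:** The running example of [4] is $w(x,y)=\varphi(x)\varphi(y)$, with $\varphi(x)=(1-|x|)^+\cos x$. Here $d=2$ and $\nu=4$. Theorem 3 of [4] gives $n^{-1/26}\sqrt{\log n}$ (the exponent printed in the example there is $1/18$). We shall see that the minimax rate is $(\log n/n)^{1/12}$.

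For signals without edges, the closest result is that of Lounici and Nickl [13] on univariate density deconvolution in the supremum norm. At smoothness one, their minimax rates are $(\log n/n)^{1/(2\nu+3)}$ and $(\log n)^{-1/a}$, corresponding to $1/\lambda_n$. Change points, step functions and convex boundaries are estimated from indirect data in [7], [3] and [8], respectively, with other losses. It is known that zeros of $\widetilde w$ need not spoil deconvolution rates under support or tail restrictions; see Delaigle and Meister [5] and Belomestny and Goldenshluger [1].

On the deterministic side, bounded periodic functions can be approximated in $d_{\mathcal H}$ to order $(\log M)/M$ by trigonometric polynomials of degree $M$, and this order is sharp (Sendov [14], Sendov and Popov [15]). This does not give a statistical lower bound, since an estimator need not be bandlimited. Indeed, Equation (1.4) shows that the logarithm can be avoided when $d=1$. The main new point of this paper is that for $d\ge2$ and sufficiently smooth kernels it cannot. The reason is that tiny displacements of a Lipschitz edge can cancel the low frequencies of a nearby bump.

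Section 2 contains notation and two facts about $d_{\mathcal H}$. In Section 3 we replace the Cesàro means by positive filters adapted to $s$. Section 4 gives the upper bound, which uses an additional nonlinear step when $d=1$. Section 5 gives the lower bound. Three technical proofs are in the Appendix.

## 2. Notation and Analytic Preliminaries

We write $\widetilde f(t):=\int e^{i\langle t,x\rangle}f(x)\,dx$ and $\operatorname{sinc}\xi:=(\sin\xi)/\xi$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive constants that may depend on the fixed ingredients of the model, but not on $n$ or on the individual signal. Throughout, $n$ is sufficiently large.

As in [4], the extended closed graph $\Gamma_f$ of a bounded function $f$ is the intersection of the closures of its epigraph and hypograph. The distance $d_{\mathcal H}(f,g)$ is the Hausdorff distance between $\Gamma_f$ and $\Gamma_g$.

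Fix $\sigma,L>0$ and a closed nondegenerate simplex $\Delta$. Any convex polytope with interior points would do equally well. Put $Q:=[-\sigma,\sigma]^d$.

**Definition:** The class $\Theta$ consists of the measurable functions $\theta$ that vanish off $Q$, satisfy $|\theta|\le L$, and have the following property. Each point of $\mathbb R^d$ lies in a congruent copy of $\Delta$ on which $\theta$ is $L$-Lipschitz.

Every signal admitted in Theorem 3 of [4] belongs to such a class.

**Lemma 1:** *Let $f,g$ be bounded and $h,\varepsilon\ge0$. Suppose that for all $x$,*

$$\inf_{|y-x|\le h}f(y)-\varepsilon\le g(x)\le\sup_{|y-x|\le h}f(y)+\varepsilon, \tag{2.1}$$

*and that the same holds with $f$ and $g$ interchanged. Then $d_{\mathcal H}(f,g)\le h+\varepsilon$. In particular, $d_{\mathcal H}(f,g)\le\|f-g\|_\infty$.*

**Proof:** Let $(x,\xi)\in\Gamma_g$ and $\delta>0$. By Equation (2.1), the connected set
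$$\{y:|y-x|\le h+\delta\}\times[\xi-\varepsilon-\delta,\xi+\varepsilon+\delta]$$
meets both the epigraph and the hypograph of $f$. Their closures cover this set, so it meets $\Gamma_f$. Let $\delta\downarrow0$ and use symmetry. ∎

In the opposite direction, $(x,f(x))\in\Gamma_f$ gives

$$d_{\mathcal H}(f,g)\ge\min\Big\{h,\ f(x)-\sup_{|y-x|\le h}g(y)\Big\}. \tag{2.2}$$

**Lemma 2:** *Let $h>0$ be at most the inradius of $\Delta$, and let $K$ be a probability density with $\int_{|x|>h}K\le h$. Then $d_{\mathcal H}(K*\theta,\theta)\le Ch$ for all $\theta\in\Theta$.*

**Proof:** Equation (2.1) holds with $f=\theta$, $g=K*\theta$ and $\varepsilon=2Lh$. Conversely, given $x$, take a copy of $\Delta$ containing $x$ on which $\theta$ is $L$-Lipschitz. Shrinking its inscribed ball towards $x$ gives a ball of radius $h$ inside this copy, whose center $y$ satisfies $|y-x|\le Ch$. Hence $|K*\theta(y)-\theta(x)|\le Ch$, and Lemma 1 applies. ∎

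To describe the ill-posedness, fix $0<a<1$, $A\ge1$ and a nondecreasing function $s:[1,\infty)\to(0,\infty)$ such that

$$s(uv)\le Av^as(u),\qquad u,v\ge1. \tag{2.3}$$

Put $m(u):=\exp\int_1^us(v)\,dv/v$ for $u\ge1$, and $m:=1$ on $[0,1]$. Integration gives

$$v^{s(u)}\le\frac{m(uv)}{m(u)}\le\exp\big(Aa^{-1}s(u)v^a\big),\qquad u,v\ge1, \tag{2.4}$$

$$|\log m(u)-\log m(v)|\le C|u-v|^a,\qquad u,v\ge0. \tag{2.5}$$

Let $\lambda=\lambda_n$ solve Equation (1.3), and put
$$s_n:=s(\lambda),\qquad R_n:=\min\{s_n,\log\lambda\}.$$
Then $\lambda\to\infty$ and $R_n\ge c$. Taking logarithms in Equation (1.3) yields

$$\log n\le Cs_n\log\lambda,\qquad \log n\le C\lambda^a. \tag{2.6}$$

Finally, fix $b\in(a,1)$ and an even $C^\infty$ probability density $U$, supported in the unit ball, such that for some $c_0>0$,

$$\widetilde U\ge0,\qquad \widetilde U(t)\le\exp(-c_0|t|^b)\quad\text{for }|t|\ge1. \tag{2.7}$$

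To obtain $U$, take an even Gevrey density of order $1/b$ with small support (Hörmander [9], Theorem 1.3.5) and convolve it with itself. No constant is needed in front of the exponential because $\widetilde U(t)<1$ for $t\ne0$. Note that $U(0)>0$. We write $U_M(x):=M^dU(Mx)$.

## 3. Construction and First Properties of the Estimators

A measurable set $G\subset\mathbb R^d$ is *thick* if, for some $T>0$, the measure of $G\cap(t+[0,T]^d)$ is bounded away from zero as $t$ ranges over $\mathbb R^d$.

**Basic assumptions:** The kernel $w$ is real, bounded and supported in $Q$. There is a thick set $G$ such that

$$|\widetilde w(t)|\ge\frac1{A\,m(A|t|)},\qquad t\in G. \tag{3.1}$$

The design $Z$ is uniform on $2Q$. The error $E$ is independent of $Z$, has mean zero, and satisfies $\mathbb Ee^{c|E|}<\infty$ for some $c>0$.

Equation (1.2) implies Equation (3.1) with $s\equiv\nu$ and $G=\{t:\min_k|t_k|\ge T\}$, for large $A$ and $T$. Thus the setting of Theorem 3 in [4] is included.

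We use the Logvinenko–Sereda theorem [12], [10]. It states that if $G$ is thick, then $\|\widetilde f\|_2\le C\|\widetilde f\|_{L^2(G)}$ for all $f\in L^2(\mathbb R^d)$ supported in a fixed bounded set.

**Lemma 3:** *Let $Q':=[-2\sigma-2,2\sigma+2]^d$, and let $k$ be a real function with $S(k):=\|m(A|\cdot|)\widetilde k\|_2<\infty$. There is a real $\psi_0\in L^2$ such that $\|\psi_0\|_2\le CS(k)$ and*

$$\int\psi_0\,(w*g)=\int kg\qquad\text{for all }g\in L^2(Q'). \tag{3.2}$$

**Proof:** Put $F(t):=1/m(A|t|)$ and $F_1:=F*\widetilde U$. Equations (2.5) and (2.7) give $cF\le F_1\le CF$. Moreover, $F_1$ is the Fourier transform of a distribution supported in the unit ball. So $F_1\widetilde g$ is the transform of an $L^2$ function supported in a fixed bounded set, and

$$\|F\widetilde g\|_2\le C\|F_1\widetilde g\|_2\le C\|F_1\widetilde g\|_{L^2(G)}\le C\|w*g\|_2 .$$

By Parseval's identity, $|\int kg|\le CS(k)\|w*g\|_2$. Apply the Riesz representation theorem to the functional $w*g\mapsto\int kg$. ∎

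Put $M:=\lambda/A$. We use three filters $k$, each of them an even probability density.

1. If $s_n\le\log\lambda$, let $k$ be the $j$-fold convolution of $U_M$, where $j:=\lceil(Aa^{-1}s_n+1)/c_0\rceil$.
2. If $s_n>\log\lambda$, let $k(x)$ be proportional to $\prod_i\operatorname{sinc}^{2j}\big(Mx_i/(2j\sqrt d)\big)$, where $j:=\lceil\log\lambda\rceil$. Jackson kernels of growing order are a classical device in Hausdorff approximation [14].
3. For any $s$, let $k(x)$ be proportional to $\widetilde U(Mx/2)^2$.

In all three cases,

$$S(k)\le C\lambda^{d/2}m(\lambda)=\frac C\lambda\sqrt{\frac n{\log n}}. \tag{3.3}$$

For filters 2 and 3 this holds because $|\widetilde k|\le1$ and $\widetilde k(t)=0$ for $|t|>M$. For filter 1 and $|t|=Mv$ with $v\ge1$, Equations (2.4) and (2.7) give $m(A|t|)\widetilde k(t)\le m(\lambda)e^{-v^b}$, which suffices.

Set $K:=k*U_M$. For filters 1 and 2 there is a constant $C$ such that

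$$\int_{|x|>CR_n/\lambda}K(x)\,dx\le \frac C\lambda. \tag{3.4}$$

In the first case, $K$ is supported in the ball of radius $(j+1)/M$. In the second case, the bound follows from
$$\int\operatorname{sinc}^{2j}\ge\frac c{\sqrt j},\qquad \int_{|\xi|>e}\operatorname{sinc}^{2j}\le\frac{2e^{1-2j}}{2j-1}.$$
For filter 3, $K(x)=M^dK_1(Mx)$ for a fixed Schwartz density $K_1$. Thus $\int_{|x|>1}K\le C/\lambda$ for every filter.

Take $\psi_0$ from Lemma 3, and put $\psi:=\psi_0*U_M$ and $Q_1:=[-\sigma-1,\sigma+1]^d$. Define the linear estimator

$$T_n(x):=\mathbb 1_{Q_1}(x)\,\frac{(4\sigma)^d}n\sum_{i=1}^nY_i\,\psi(Z_i-x). \tag{3.5}$$

The function $w*\theta$ vanishes off $2Q$. Equation (3.2) with $g=(U_M*\theta)(\cdot+x)$ therefore shows that $\mathbb ET_n(x)=K*\theta(x)$ on $Q_1$. Off $Q_1$ we have $|K*\theta|\le C/\lambda$. In the Appendix we deduce that

$$\sup_{\theta\in\Theta}\mathbb P_\theta\big\{\|T_n-K*\theta\|_\infty>C/\lambda\big\}\le Cn^{-2}. \tag{3.6}$$

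**Example:** For the kernel of Section 1,
$$2\widetilde\varphi(t)=\operatorname{sinc}^2\tfrac{t-1}2+\operatorname{sinc}^2\tfrac{t+1}2\asymp(1+|t|)^{-2},$$
since the two squared sines add up to at least $1-\cos1$. So Equation (3.1) holds with $s\equiv4$ and $G=\mathbb R^2$. Whenever $G=\mathbb R^d$, one may take $\widetilde\psi(t)=\widetilde K(t)/\widetilde w(-t)$. On $Q_1$, the estimator $T_n$ is then that of [4] with the Cesàro weights replaced by $\widetilde K$.

## 4. An Attainable Speed of Convergence

First take filter 1 or 2, according to the size of $s_n$. Lemma 2 and Equation (3.4) give $d_{\mathcal H}(K*\theta,\theta)\le CR_n/\lambda$. Outside the event in Equation (3.6), it follows that

$$d_{\mathcal H}(T_n,\theta)\le\|T_n-K*\theta\|_\infty+d_{\mathcal H}(K*\theta,\theta)\le CR_n/\lambda. \tag{4.1}$$

This is of order $r_n$ if $d\ge2$ or if $s$ is bounded. In these cases we put $\widehat\theta_n:=T_n$.

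If $d=1$ and $s$ is unbounded, we take filter 3 and fit a member of $\Theta$ to $T_n$. This relies on the following inequality, proved in the Appendix.

**Lemma 4:** *For $d=1$, filter 3 and all $\theta,\bar\theta\in\Theta$,*

$$d_{\mathcal H}(\theta,\bar\theta)\le C\big(\|K*(\theta-\bar\theta)\|_\infty+1/M\big). \tag{4.2}$$

Fix an $L^1$-dense sequence in $\Theta$. Let $\widehat\theta_n$ be its first member $\vartheta$ for which $\|K*\vartheta-T_n\|_\infty$ is within $1/\lambda$ of the infimum over $\Theta$. Outside the event in Equation (3.6), we have $\|K*(\widehat\theta_n-\theta)\|_\infty\le C/\lambda$. Lemma 4 then gives $d_{\mathcal H}(\widehat\theta_n,\theta)\le C/\lambda$. Together with the Borel–Cantelli lemma, these bounds prove the following.

**Theorem 1:** *Under the basic assumptions, with $r_n$ as in Equation (1.4),*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\{d_{\mathcal H}(\widehat\theta_n,\theta)>Cr_n\}\le Cn^{-2}, \tag{4.3}$$

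*and $d_{\mathcal H}(\widehat\theta_n,\theta)=\mathcal O(r_n)$ almost surely for each $\theta\in\Theta$. If $d\ge2$ or $s$ is bounded, the estimator is linear and does not depend on $\Delta$, $L$ or the error law. In particular, under the assumptions of Theorem 3 in [4],*

$$d_{\mathcal H}(\widehat\theta_n,\theta)=_{a.s.}\mathcal O\Big(\big(\tfrac{\log n}n\big)^{1/(2\nu+d+2)}\Big). \tag{4.4}$$

## 5. Optimality of the Speed of Convergence

**Further assumptions:** There is a nonempty open cone $\mathcal C$ with vertex at the origin such that

$$|\widetilde w(t)|\le\frac A{m(|t|/A)},\qquad t\in\mathcal C. \tag{5.1}$$

If $d\ge2$ and $s$ is unbounded, we require $\mathcal C=\mathbb R^d$. Up to a scale factor, $E$ is either standard normal or has the density $p(y):=\frac{15}{16}\{(1-y^2)^+\}^2$.

The second law is bounded, so the lower bound also applies within the model of [4]. Since $w$ is real, we may assume that $\mathcal C=-\mathcal C$. Put
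$$\Lambda:=2A\lambda,\qquad N:=\lceil\lambda^{1/3}\rceil,\qquad\chi(x):=U(2x/\sigma)/U(0).$$
The function $\chi$ is supported in $Q/2$, and $(2\pi)^{-d}\widetilde\chi$ is a probability density bounded by $Ce^{-c|t|^b}$. By Equation (2.6), $ne^{-c\lambda^b}\to0$ for every $c>0$.

The following consequence of Fano's inequality is proved in the Appendix.

**Lemma 5:** *There is an $\eta_0>0$ with the following property. Suppose that the signals $\theta_j=\theta_0+g(\cdot-y_j)$, $1\le j\le N$, belong to $\Theta$ and have mutual Hausdorff distances at least $2\delta$. Suppose also that*

$$\|g\|_1=\mathcal O\big((\log\lambda)/\lambda\big),\qquad n\|w*g\|_2^2\le\eta_0\log\lambda. \tag{5.2}$$

*Then, for large $n$, every estimator $\vartheta_n$ satisfies $\max_j\mathbb P_{\theta_j}\{d_{\mathcal H}(\vartheta_n,\theta_j)\ge\delta\}\ge\frac12$.*

### Signals without edges

Choose a real, even Schwartz function $\zeta$ with $\zeta(0)=1$, such that $\widetilde\zeta$ has compact support in $W:=\{t\in\mathcal C:|t|>1\}$. For a small fixed $\eta\in(0,1)$, take

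$$\theta_0:=0,\qquad g(x):=\eta\Lambda^{-1}\zeta(\Lambda x)\chi(x),\qquad y_j:=j\lambda^{-1/2}e_1 .$$

The $\theta_j$ are supported in $Q$, bounded by $C/\lambda$ and $C\eta$-Lipschitz, so they belong to $\Theta$. We have $\theta_j(y_j)=\eta/\Lambda$. For $i\ne j$, the decay of $\zeta$ gives $|\theta_i|\le\eta/(2\Lambda)$ within distance $1/\Lambda$ of $y_j$. By Equation (2.2), the mutual distances are at least $\eta/(2\Lambda)$.

On $\Lambda W$ we have
$$|\widetilde w|\le A/m(2\lambda)\le A2^{-s_n}/m(\lambda).$$
The complement of $\Lambda W$ is at distance at least $c\Lambda$ from the support of $\widetilde\zeta(\cdot/\Lambda)$. The decay of $\widetilde\chi$ therefore bounds the $L^2$ norm of $\widetilde g$ on this complement by $Ce^{-c\lambda^b}$. Since $\|g\|_2^2\le C\eta^2\lambda^{-d-2}$, Equations (1.3) and (2.6) give

$$n\|w*g\|_2^2\le C\eta^24^{-s_n}\log n+o(1)\le C\eta^2\log\lambda. \tag{5.3}$$

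For small $\eta$, Lemma 5 yields a lower bound $c/\lambda$. This is of order $r_n$ if $d=1$ or $s$ is bounded.

### A bump hidden by an edge

From now on $d\ge2$ and $s_n\to\infty$. Write $z=(z',z_d)$ with $z'\in\mathbb R^{d-1}$.

At a vertex $v$ of $\Delta$ there are a unit vector $e$ and a number $\kappa\in(0,1]$ such that $\langle y-v,e\rangle\ge\kappa|y-v|$ for all $y\in\Delta$. Let $\gamma:\mathbb R^{d-1}\to\mathbb R$ be $\kappa$-Lipschitz. Turning $e$ downwards shows that each point of $\{z_d\le\gamma(z')\}$ is a vertex of a copy of $\Delta$ contained in this set. Turning $e$ upwards shows the same for the complement. Consequently,

$$f_0\,\mathbb 1\{z_d\le\gamma(z')\}+f_1\in\Theta \tag{5.4}$$

whenever $f_0$ and $f_1$ vanish off $Q$, are bounded by $L/2$ and are $L/2$-Lipschitz. Fix such an $f_0$ that equals a constant $J>0$ on $Q/2$.

We first place point masses on a Lipschitz graph so that they reproduce many moments of the bump
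$$\phi(z):=(1-|z-3e_d|)^+.$$
Moment matching is a familiar tool for lower bounds; see, e.g., [11]. Here it is essential that the masses grow only exponentially with the number of moments. A related phenomenon is the existence of curves that are not pluripolar [6].

**Lemma 6:** *There is a constant $C_1\ge4$, depending only on $d$ and $\kappa$, with the following property. For every $D=2^l$, $l\ge1$, there are a finite set $X\subset[0,\frac12]^d$ and real numbers $(c_x)_{x\in X}$ such that:*

*(a) distinct $x,\bar x\in X$ satisfy $|x_d-\bar x_d|\le\frac\kappa2|x_1-\bar x_1|$ and $|x'-\bar x'|\ge\frac12D^{-4}$;*

*(b) the measure $\omega:=\phi(z)\,dz-\sum_xc_x\delta_x$ annihilates all polynomials of degree less than $D$, and its total variation is at most $C_1^D$.*

**Proof:** Let $F:=\{\sum_{j=1}^l\epsilon_j9^{-j}:\epsilon_j\in\{0,1\}\}$, a set of $D$ points. Put $X:=\Phi(F^d)$, where $\Phi$ is the invertible linear map

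$$\Phi(y):=(y_1+3y_d,\ y_2,\dots,y_{d-1},\ \kappa y_d/2).$$

The number $x_1=y_1+3y_d$ has $2l$ ternary digits, all equal to 0 or 1. They are obtained by interlacing the digits of $y_d$ and $y_1$. If $x_1$ and $\bar x_1$ first differ in place $i$, then
$$|x_1-\bar x_1|\ge\tfrac12\,3^{-i}\ge|y_d-\bar y_d|.$$
If $x_1=\bar x_1$, then $x_d=\bar x_d$, and some other coordinate differs by at least $\frac78\,9^{-l}$. Since $9^{-l}\ge D^{-4}$, this proves (a).

Given $u\in F$, exactly $2^{l-j}$ points of $F$ first differ from $u$ in the digit $\epsilon_j$. Each of them is at distance at least $\frac78\,9^{-j}\ge11^{-j}$ from $u$. Hence

$$\prod_{\bar u\in F\setminus\{u\}}|u-\bar u|\ge11^{-\sum_jj2^{l-j}}\ge11^{-2D}.$$

The Lagrange basis polynomials $\ell_u$ of $F$ therefore satisfy $|\ell_u(\xi)|\le\{121(1+|\xi|)\}^D$. For $x=\Phi(y)$, put

$$c_x:=\int\phi(z)\prod_{k=1}^d\ell_{y_k}\big((\Phi^{-1}z)_k\big)\,dz .$$

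If $q$ is a polynomial of degree less than $D$, then $q\circ\Phi$ equals its tensor product interpolant on $F^d$. Thus $\sum_xc_xq(x)=\int\phi q$. Finally, $\sum_x|c_x|\le D^dC^D$, which proves (b). ∎

The support of $\omega$ lies in a fixed ball. By Taylor's formula there is a constant $C_2\ge1$, independent of $D$, such that
$$|\widetilde\omega(t)|\le(C_2|t|/D)^D.$$
Let $D$ be the largest power of 2 satisfying the first relation below, and define $h$ by the second:

$$C_1^D\le\min\{2^{s_n/2},\lambda^{1/(4d)}\},\qquad h:=\frac D{8C_2\Lambda}. \tag{5.5}$$

Then $D\asymp R_n\to\infty$, $h\asymp r_n$, and $h^{1/d}C_1^{3D}\to0$. Moreover,

$$|\widetilde\omega(ht)|\le2^{-D},\qquad|t|\le4\Lambda. \tag{5.6}$$

*Turning the point masses into displacements of an edge.* By Lemma 6(a), there is a $\kappa/2$-Lipschitz function $\gamma_1:\mathbb R\to[0,\frac12]$, even and of period 1, with $\gamma_1(x_1)=x_d$ for all $x\in X$. The graph of $\gamma_0(z'):=h\gamma_1(z_1/h)$ contains $hX$. Put $L_0:=L/4$. For $x\in X$ define the tent

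$$\tau_x(z'):=\tfrac\kappa2\,(\rho_x-|z'-hx'|)^+,$$

where $\rho_x\ge0$ is determined by $J\int\tau_x=L_0h^{d+1}|c_x|$. Since $\int\tau_x$ is a constant multiple of $\rho_x^d$, we have

$$\rho:=\max_x\rho_x\le Ch^{1+1/d}C_1^D=o(hC_1^{-2D}). \tag{5.7}$$

As $C_1^{2D}\ge D^4$, the tents have disjoint supports. Therefore
$$\gamma:=\gamma_0-\sum_x\operatorname{sgn}(c_x)\tau_x$$
is $\kappa$-Lipschitz. Put

$$\mu:=J\big(\mathbb 1\{z_d\le\gamma(z')\}-\mathbb 1\{z_d\le\gamma_0(z')\}\big),\qquad\phi_h:=L_0h\,\phi(\cdot/h),\qquad g_1:=\phi_h+\mu .$$

The part of $\mu$ produced by $\tau_x$ has constant sign and integral $-L_0h^{d+1}c_x$. It is supported within distance $2\rho$ of $hx$. Consequently,

$$\|g_1\|_1\le L_0h^{d+1}C_1^D,\qquad|\widetilde g_1(t)-L_0h^{d+1}\widetilde\omega(ht)|\le2L_0h^{d+1}C_1^D\rho|t|. \tag{5.8}$$

Equation (5.7) and $\Lambda h\le D$ give $C_1^D\rho\Lambda\le DC_1^{-D}\le2^{-D}$. Together with Equation (5.6), this yields

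$$|\widetilde g_1(t)|\le Ch^{d+1}2^{-D},\qquad|t|\le4\Lambda. \tag{5.9}$$

*Removing the remaining low frequencies.* The bound in Equation (5.9) may still be far above the noise level. However, what remains can be absorbed into the Lipschitz part of the signal. Define the real function

$$V(z):=\chi(z)(2\pi)^{-d}\int_{|t|\le2\Lambda}e^{-i\langle t,z\rangle}dt .$$

Its transform is the convolution of $\mathbb 1\{|t|\le2\Lambda\}$ with the density $(2\pi)^{-d}\widetilde\chi$. Hence $0\le\widetilde V\le1$, and

$$1-\widetilde V(t)\le Ce^{-c\lambda^b}\ \text{ for }|t|\le\Lambda,\qquad\widetilde V(t)\le Ce^{-c|t|^b}\ \text{ for }|t|\ge4\Lambda. \tag{5.10}$$

For $g_2:=V*g_1$, Fourier inversion and Equations (5.8)–(5.10) give

$$\begin{aligned}\|g_2\|_\infty&\le ChD^d2^{-D}+Ce^{-c\lambda^b}=o(h),\\ \|\nabla g_2\|_\infty&\le CD^{d+1}2^{-D}+Ce^{-c\lambda^b}=o(1).\end{aligned} \tag{5.11}$$

*The alternatives.* We apply Lemma 5 with

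$$\theta_0:=f_0\mathbb 1\{z_d\le\gamma_0(z')\},\qquad g:=g_1-g_2,\qquad y_j:=3jhe_1 .$$

Since $Nh\to0$, we have $f_0=J$ on the support of each $\mu(\cdot-y_j)$. Also, $\gamma_0$ has period $h$ in $z_1$. Thus

$$\theta_j(z)=f_0(z)\mathbb 1\{z_d\le\gamma(z'-y_j')\}+(\phi_h-g_2)(z-y_j).$$

The last term is supported in $Q$. By Equation (5.11), it is $L/2$-Lipschitz and bounded by $L/2$. So $\theta_j\in\Theta$ by Equation (5.4).

The ball of radius $h$ about $y_j+3he_d$ lies above all these edges. At its center, $\theta_j=L_0h+o(h)$. For $i\ne j$, we have $|\theta_i|=o(h)$ throughout the ball. Equation (2.2) gives
$$d_{\mathcal H}(\theta_i,\theta_j)\ge ch\ge cr_n.$$

It remains to check Equation (5.2). Equations (5.8) and (5.11) give $\|g\|_1=o(h)$, which settles the first condition. For the second, note that $\widetilde g=(1-\widetilde V)\widetilde g_1$. By Equation (5.10), the frequencies $|t|\le\Lambda$ contribute $o(1)$ to $n\|w*g\|_2^2$. For $|t|=\Lambda v$ with $v\ge1$, Equations (5.1) and (2.4) give $|\widetilde w(t)|\le A(2v)^{-s_n}/m(\lambda)$. Once $s_n\ge d$, it follows that

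$$\begin{aligned}n\|w*g\|_2^2&\le Cn\,h^{2d+2}C_1^{2D}\,\Lambda^d4^{-s_n}m(\lambda)^{-2}+o(1)\\&\le CD^{2d+2}2^{-s_n}\log n+o(1)\\&\le Cs_n^{2d+3}2^{-s_n}\log\lambda+o(1)=o(\log\lambda).\end{aligned} \tag{5.12}$$

Here we used Equations (5.5), (1.3) and (2.6), and $D\le s_n$. So Lemma 5 applies. In combination with Theorem 1, this establishes the main theorem.

**Theorem 2:** *Under the basic and further assumptions, there is a $c>0$ such that for all large $n$,*

$$\inf_{\vartheta_n}\sup_{\theta\in\Theta}\mathbb P_\theta\{d_{\mathcal H}(\vartheta_n,\theta)\ge cr_n\}\ge\tfrac12, \tag{5.13}$$

*where the infimum is over all estimators. Hence $r_n$ in Equation (1.4) is the minimax rate over $\Theta$, and $\widehat\theta_n$ attains it. In particular, the rates have the following orders.*

| Order of $m(u)$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $u^\nu$, $\nu>0$ | $(\log n/n)^{1/(2\nu+3)}$ | $(\log n/n)^{1/(2\nu+d+2)}$ |
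| $\exp\{(\log u)^\beta\}$, $\beta>1$ | $1/\lambda_n$ | $(\log\lambda_n)^{\min\{\beta-1,1\}}/\lambda_n$ |
| $\exp(u^a)$, $0<a<1$ | $(\log n)^{-1/a}$ | $(\log n)^{-1/a}\log\log n$ |

The rows correspond to $s(u)=\nu$, $s(u)=\max\{1,\beta(\log u)^{\beta-1}\}$ and $s(u)=au^a$.

**Example:** The kernel of Section 1 satisfies Equation (5.1) with $s\equiv4$ on a cone about the diagonal. Its minimax rate is therefore $(\log n/n)^{1/12}$.

Uniform blur over a square or a disc in the plane is excluded in [4], because $\widetilde w$ has zeros. These kernels satisfy our assumptions with $\nu=2$ and $\nu=3/2$, respectively. Their rates are $(\log n/n)^{1/8}$ and $(\log n/n)^{1/7}$.

Every admissible unbounded $s$ also occurs. As in Lemma 3, the function $m(|\cdot|)^{-1}*\widetilde\chi$ is comparable to $1/m(|\cdot|)$. It is integrable, and it is the transform of a bounded kernel supported in $Q$.

**Remarks:** Under the assumptions of Theorem 2, the minimax rate over the globally $L$-Lipschitz members of $\Theta$ is $1/\lambda_n$ in every dimension. The upper bound follows from Equation (3.6) with filter 3, for which $\|K*\theta-\theta\|_\infty\le C/\lambda$. The lower bound is the first construction of this section. Edges therefore cost a factor of exact order $R_n$ when $d\ge2$, and only a constant when $d=1$.

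A suggestion of Hall, reported in [4], is that removing the discontinuities first might give better rates. Theorem 2 shows that, in the worst case over $\Theta$, no such procedure improves on the rate of $T_n$ if $d\ge2$ or $s$ is bounded. In the remaining case, our optimal estimator does fit the jumps.

Truncating $T_n$ to $[-L,L]$ preserves Equation (3.6) and makes the loss bounded. So $r_n$ is also the order of the minimax expected loss. We have not identified sharp constants, and we make no claim that the factor $R_n$ is necessary for edges of bounded curvature.

## Appendix

**Proof of Equation (3.6):** Equation (1.3) implies $\lambda^{d/2}\le\sqrt{n/\log n}$. From $\psi=\psi_0*U_M$ and Equation (3.3) we obtain

$$\|\psi\|_2\le\frac C\lambda\sqrt{\frac n{\log n}},\qquad\|\psi\|_\infty\le\frac C\lambda\,\frac n{\log n},\qquad\|\nabla\psi\|_\infty\le Cn. \tag{A.1}$$

Since $|Y|\le C+|E|$ and $E$ is independent of $Z$,
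$$\mathbb E|Y\psi(Z-x)|^j\le j!\,C^j\|\psi\|_2^2\|\psi\|_\infty^{j-2},\qquad j\ge2.$$
Bernstein's inequality ([2], Theorem 2.10) shows that for each $x\in Q_1$, with probability at least $1-2e^{-u}$,

$$|T_n(x)-K*\theta(x)|\le C\big(\|\psi\|_2\sqrt{u/n}+\|\psi\|_\infty u/n\big).$$

For $u=(3d+2)\log n$, the right-hand side is at most $C/\lambda$. Take a union bound over an $n^{-3}$-net of $Q_1$ with $\mathcal O(n^{3d})$ points.

Except with probability $Cne^{-cn}$, we have $\max_i|Y_i|\le n$. In that case $T_n-K*\theta$ is $Cn^2$-Lipschitz on $Q_1$, so passing from the net to $Q_1$ costs at most $C/n\le C/\lambda$. Points outside $Q_1$ were dealt with in Section 3. ∎

**Proof of Lemma 4:** Let $\ell$ be the length of the interval $\Delta$. Call a point exceptional for $\theta$ if it has no neighborhood on which $\theta$ is $L$-Lipschitz. Such points lie in $Q$. Applying the definition of $\Theta$ to the midpoint of two of them shows that they are at least $\ell$ apart.

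At an exceptional point, $\theta$ is continuous from at least one side. We may therefore pass to right-continuous versions without changing the extended graphs, and write

$$\theta=f+\sum_iJ_i\mathbb 1_{[u_i,\infty)},\qquad\bar\theta=\bar f+\sum_i\bar J_i\mathbb 1_{[\bar u_i,\infty)} .$$

Here $f$ and $\bar f$ are $L$-Lipschitz, $|J_i|,|\bar J_i|\le2L$, and the number of terms is bounded. We give a jump of $\theta$ and a jump of $\bar\theta$ the same index when they are less than $\ell/2$ apart. A jump without a partner is given one of height zero at the same place. Points with different indices are then at least $\ell/2$ apart.

Put $\varepsilon:=\|K*(\theta-\bar\theta)\|_\infty+1/M$ and $v_i:=M(\bar u_i-u_i)$. Recall that $K=MK_1(M\,\cdot)$, where $K_1$ is an even Schwartz density, $K_1(0)>0$, and $\widetilde K_1$ is supported in $[-1,1]$. By Bernstein's inequality for bandlimited functions, the derivative of $K*(\theta-\bar\theta)$ is bounded by $M\varepsilon$.

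Evaluate this derivative at $u_i+v/M$, where $|v|\le1$ or $v=v_i$. The Lipschitz parts and the jumps with other indices contribute $\mathcal O(1)$. Hence

$$|J_iK_1(v)-\bar J_iK_1(v-v_i)|\le C\varepsilon. \tag{A.2}$$

Adding the cases $v=0$ and $v=v_i$ gives $|J_i-\bar J_i|\{K_1(0)+K_1(v_i)\}\le C\varepsilon$.

We also have
$$\sup_{|v|\le1}|K_1(v)-K_1(v-\xi)|\ge c\min\{1,|\xi|\},\qquad\xi\in\mathbb R.$$
Indeed, the left-hand side is continuous in $\xi$. It is positive for $\xi\ne0$, because $K_1$ is analytic and not periodic. It is asymptotic to a positive multiple of $|\xi|$ at zero, and it has a positive limit at infinity. Equation (A.2) therefore implies

$$|J_i-\bar J_i|+|J_i|\min\{1,|v_i|\}\le C\varepsilon. \tag{A.3}$$

It follows that $\|K*(J_i\mathbb 1_{[u_i,\infty)}-\bar J_i\mathbb 1_{[\bar u_i,\infty)})\|_\infty\le C\varepsilon$ for each $i$. Hence $\|K*(f-\bar f)\|_\infty\le C\varepsilon$. As $f-\bar f$ is $2L$-Lipschitz, this gives $\|f-\bar f\|_\infty\le C\varepsilon$.

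Obtain $\theta^\circ$ from $\theta$ by moving $u_i$ to $\bar u_i$ whenever $|v_i|\le1$. By Equation (A.3), all the other jumps have height $\mathcal O(\varepsilon)$, and $\|\theta^\circ-\bar\theta\|_\infty\le C\varepsilon$. The value of either $\theta$ or $\theta^\circ$ at any point $x$ is within $2L/M$ of a value of the other on $[x-2/M,x+2/M]$. Lemma 1 and the triangle inequality finish the proof. ∎

**Proof of Lemma 5:** We use Fano's inequality (see [16], Chapter 2) in the following form. For any probability measure $P_*$, every test among $P_1,\dots,P_N$ has maximal error probability at least
$$1-\frac{\max_j\mathrm{KL}(P_j,P_*)+\log2}{\log N},$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. We take the scale factor of $E$ to be one, since it affects only the constants.

Let $P_*$ be the law of the sample when the signal is $\theta_0$ and the errors have a density $q$. For normal errors, let $q$ be their own density. A shift by $v$ then has divergence $v^2/2$.

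For the bounded law, take $q:=(1-\frac1n)p+\frac1{4n}\mathbb 1_{[-2,2]}$. Write $p_v:=p(\cdot-v)$, where $|v|\le\frac14$. We have
$$\mathrm{KL}(p_v,q)=\int\{p_v\log(p_v/q)-p_v+q\}.$$
On $|y|\le1-2|v|$, the integrand is at most
$$(p_v-q)^2/q\le2(p_v-p)^2/q+2(p-q)^2/q\le C(v^2+1/n).$$
This holds because there $|p_v-p|\le C|v|(1-|y|)$, $|p-q|\le1/n$ and $q\ge c(1-|y|)^2+1/(4n)$. On the remaining set, the integrand is at most $p_v\log(4n)+q$, and both $p$ and $p_v$ have mass $\mathcal O(|v|^3)$. Thus

$$\mathrm{KL}(p_v,q)\le C\big(v^2+|v|^3\log n+1/n\big). \tag{A.4}$$

Equations (5.2) and (2.6) give $\|w*g\|_\infty\log n\le\|w\|_\infty\|g\|_1\log n\to0$. Let $P_j$ be the law of the sample under $\theta_j$. Conditioning on the design, we find for either error law that

$$\mathrm{KL}(P_j,P_*)\le C\big(n\|w*g\|_2^2+1\big)\le C(\eta_0\log\lambda+1).$$

Since $\log N\ge\frac13\log\lambda$, a sufficiently small $\eta_0$ makes the maximal error probability at least $\frac12$. Apply this to the test that selects the $\theta_j$ nearest to $\vartheta_n$. That test is correct whenever $\vartheta_n$ is at distance less than $\delta$ from the true signal. ∎
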